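# AutoCut: Average-Reward Reinforcement Learning with Constant Memory per State

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory is a basic cost of reinforcement learning. In average-reward Markov decision processes with $S$ states and $A$ actions, the known methods with $\sqrt T$ regret store at least one number for every state–action pair. We introduce AutoCut, which stores a constant number of words per state and uses running sums to decide where, and by how much, to lower a value vector. Given a bound $H$ on the bias span, its regret on any weakly communicating problem is $\tilde O(S^4A^{3/2}\sqrt{HT})$. A variant with a logarithmic factor more memory has regret $\tilde O(S^{15/2}\sqrt{AHT})$, which is optimal in $A$, $H$ and $T$. Since sublinear regret requires $\Omega(S\log A)$ bits, this determines the memory needed for $\sqrt T$ regret up to a logarithmic factor.

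## 1 Introduction

In average-reward reinforcement learning, an agent follows one trajectory of an unknown Markov decision process (MDP), without resets, and competes with the best long-run reward. Model-based methods attain $\sqrt T$ regret by storing $S^2A$ transition counts [JOA10, ZJ19, BZ24]. Model-free methods reduce this to a table of $SA$ action values [WJL+20, ZX23]. An optimal policy, however, is only a list of $S$ actions. Is memory of that size enough for $\sqrt T$ regret?

The obstacle is that an agent without a table must test its actions again whenever its value estimates change. A test at precision $\epsilon$ costs regret of order $1/\epsilon$. When the MDP mixes slowly, value iteration needs on the order of $1/\epsilon$ changes. Balancing the total $1/\epsilon^2$ against $\epsilon T$ gives only $T^{2/3}$.

In this work we answer the question positively with AutoCut, a method whose number of value changes is logarithmic in $T$. Its control loop resembles that of AutoSGD [SBC25], a method for selecting learning rates. Parameters are frozen for an episode of random length, and a constant-memory decision process watches sums of noisy differences and of their squares. The episode ends either with a step whose size lies on a geometric grid, or with no movement. AutoSGD chooses the step by comparing parallel runs, which a single trajectory does not allow. Our main observation is that the trajectory supplies its own comparison, because it enters every set of states as often as it leaves it.

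**Related work.**
Let $H_\star$ be the span of the optimal bias. The minimax regret is $\tilde\Theta(\sqrt{H_\star SAT})$ for large $T$ [JOA10, ZJ19, BZ24]. With $O(SA)$ words, [WJL+20] obtain $T^{2/3}$ regret through a reduction to discounting, which we also use. The closest result to ours is [ZX23], which obtains $\tilde O(S^5A^2H_\star\sqrt T)$ with $O(SA)$ words and a known span. Our first bound is smaller in $S$ and $A$, and no larger in $H_\star$ or $T$, even when the span is unknown. It also removes the factor $A$ from the memory. Better dependence on $S$ is available with a table when every policy quickly reaches a fixed state [AA25]. In episodic problems, too, a table of action values is the usual standard of memory efficiency [JABJ18, LSCC21].

Memory sublinear in the number of actions has been studied extensively for a single state [LPSY18, PR23, BGW+26, HLZH26]. From [LPSY18] we take the idea of cycling through the actions and forgetting each one after its test. In those problems every action is always available, and there are no values to propagate.

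Our analysis also draws on linear programming. The drift function has the form of Karmarkar's potential [Kar84]. Choosing a set at a gap in a sorted list comes from matrix scaling [LSW00]. Reweighting a barrier to remove the dependence on the number of constraints follows [Vai96, LS14]. The action frequencies that arise are the inverse-gap weights of [AL99], and our variance bound is a total-variance argument as in [AOM17].

## 2 Setup

The state space is $\mathcal S$, with $|\mathcal S|=S$, and there are $A\ge2$ actions. At time $t$ the agent sees $s_t$, plays $a_t$, receives a reward $r_t$ with mean $r(s_t,a_t)$, and moves to $s_{t+1}\sim P_{s_t,a_t}$. Both $r$ and $P$ are unknown. We take $r_t\in\{0,1\}$. Rewards in $[0,1]$ reduce to this case by random rounding, which preserves the means and changes the total reward by $\tilde O(\sqrt T)$.

We assume that there are $\rho^\star\in[0,1]$ and $h^\star:\mathcal S\to\mathbb R$ with
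$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{s,a}h^\star\}\qquad\text{for all }s.$$
This holds in every weakly communicating MDP [Put94]. Define
$$H_\star=\max\{1,\ \max h^\star-\min h^\star\},\qquad \mathrm{Reg}_T=\sum_{t=1}^T(\rho^\star-r_t).$$
The horizon $T\ge4$ and a failure probability $\delta\in(0,1)$ are given, and $L=\lceil\log(16S^2AT/\delta)\rceil$. Memory is counted in bits, and a word has $O(L)$ bits.

The method has one free parameter, a power of two $U\in[4,T]$. Put $\lambda=2/U$ and $\beta=1-\lambda$. For $V\in[0,U]^S$, the *slack* of an action and its observable estimate are
$$x(s,a)=V(s)-r(s,a)-\beta P_{s,a}V,\qquad X_t=V(s_t)-r_t-\beta V(s_{t+1}).$$
Then $|X_t|\le U$, and $X_t$ has conditional mean $x(s_t,a_t)$. We call $V$ *feasible* if all its slacks are at least $1/T$. The constant vector $U$ is feasible.

## 3 Automatic step selection

We first explain the method with noise ignored, and then give the algorithm.

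### 3.1 The noiseless picture

Fix a feasible $V$. Suppose each state holds an action until that action's estimates $X_t$ sum to a budget $B$, and then passes to the next action. Call one round through the actions a *sweep*. A sweep plays $a$ about $B/x(s,a)$ times. Up to the factor $B$, these are the partial derivatives of the barrier $\sum_{s,a}\log x(s,a)$, although no slack is ever stored.

Now suppose that the states of a set $C$ have completed more sweeps than all other states. The numbers of entries into $C$ and exits from $C$ differ by at most one. So *per sweep*, the flow into $C$ exceeds the flow out. Lowering $V$ on $C$ raises the slacks of entering actions and lowers those of exiting actions. Apart from a term due to discounting, a suitable step therefore increases the barrier. The increase does not depend on how rarely the boundary of $C$ is crossed, so slow mixing does no harm.

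### 3.2 AutoCut

Each state runs its own copy of a *sweep rule*, which advances only when that state is visited. A rule comes with constants $B,\kappa,q\ge1$. Set
$$m=128S,\qquad M=2m,\qquad \Gamma=2M\kappa B.$$

**Algorithm 1 (AutoCut).** Start with $V\equiv U$, and repeat the following episode until time $T$.

1. Restart the rule at every state. Set $Q=0$ and $k_s=n_s=G_s=0$ for all $s$.
2. While $\max_s k_s<M$ and $Q<128U\Gamma$:
   - At $s=s_t$, play the rule's action and pass $(X_t,s_{t+1})$ to the rule.
   - Add $X_t^2$ to $Q$ and $1$ to $n_s$.
   - If $k_s<m$, call the step *early*, subtract $1$ from $G_s$, and add $1$ to $G_{s_{t+1}}$.
   - If the step completes a sweep, add $1$ to $k_s$ and begin the next sweep.
3. **Stay.** If $\max_sk_s<M$, leave $V$ unchanged.
4. **Move.** Otherwise, take the smallest $j\in\{m,m+128,\dots,M-128\}$ such that no $k_s$ lies in $(j,j+128)$. Set
$$C=\{s:k_s>j\},\qquad \ell=\frac\lambda m\sum_{s\in C}n_s,\qquad W=\beta\sum_{s\in C}G_s+50\ell .$$
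If $W>0$, let $\gamma$ be the largest number in $\{2^i:i\in\mathbb Z\}$ not exceeding $B/(qmW)$, and set $V\leftarrow\max\{V-\gamma\mathbf 1_C,0\}$.

The index $j$ exists because there are $S$ disjoint intervals, and the state with $k_s=M$ lies in none of them. That state belongs to $C$.

#### 3.2.1 Two sweep rules

A *hold* plays one action on consecutive visits to a state. It records the sum $Y$ of its estimates $X_t$ and the sum $Y_2$ of their squares, and checks a stopping condition after each play.

**Uniform rule.** A sweep holds each action in turn until $Y\ge B$. The constants are
$$\kappa=SA,\qquad q=1,\qquad \eta=\frac1{2^{11}MSAU},\qquad B=\frac{4L}{\eta}.$$

**Weighted rule.** This rule concentrates the budget on the actions that reach a given state most cheaply. Its constants are
$$\kappa=S^2,\quad q=\lceil\log_2(32MSA)\rceil,\quad \theta=\frac1{512qM},\quad \eta=\frac{\theta}{2^{14}MS^2U},\quad B=\frac{72MSAL}{\eta\theta},$$
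together with $y_0=1/(4S^2U)$.

A *probe* of an action for a target $u\in\mathcal S$ is a hold that stops when
$$\theta Y\ge\eta Y_2+L/\eta.$$
It returns $\hat y$, the number of its transitions to $u$ divided by $Y$ and rounded down to a multiple of $\eta$. A sweep does the following for each target in turn.

1. Probe every action and accumulate $\hat Z=y_0^q+\sum_a\hat y_a^{\,q}$.
2. For each action, probe it again to get a new $\hat y$. Then run a *main hold* of that action until $Y\ge B\hat y^{\,q}/\hat Z$.

## 4 Theory

The proofs of the results in this section are in the appendices.

### 4.1 Regret

**Theorem 1.** *There is an absolute constant $c$ such that, with probability at least $1-\delta$, AutoCut satisfies*
$$\mathrm{Reg}_T\le c\,\Pi\,U+\frac{5H_\star T}{U}.$$
*Here $\Pi=S^8A^3L^2$ for the uniform rule and $\Pi=S^{15}AL^5$ for the weighted rule.*

Given any guess $H\in[1,T]$, let $U$ be the largest power of two not exceeding $\max\{4,\sqrt{HT/\Pi}\}$. Then
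$$\mathrm{Reg}_T=O\Big(\big(\sqrt H+H_\star/\sqrt H\big)\sqrt{\Pi T}\Big).$$
(If $\sqrt{HT/\Pi}<4$, this follows from $\mathrm{Reg}_T\le T$.)

Taking $H\ge H_\star$ gives the two bounds in the abstract. The second matches the lower bound of [JOA10] in $A$, $H$ and $T$, up to logarithms. Taking $H=1$ requires no knowledge of the span, and the uniform rule then has regret $O(S^4A^{3/2}H_\star L\sqrt T)$.

### 4.2 Memory

**Proposition 2.** *AutoCut uses $O(SL)$ bits with the uniform rule and $O(SL\log(SA))$ bits with the weighted rule.*

The next result shows that this is nearly the least possible. A learner has $b$ bits of memory if everything it retains about the past, just before seeing $s_t$, takes at most $2^b$ values. It may use a clock and a random seed for free.

**Proposition 3.** *For every learner with at most $\frac15S\log_2A$ bits of memory, there is a weakly communicating MDP with $H_\star=1$ on which $\mathbb E[\mathrm{Reg}_T]\ge T/5$.*

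## 5 Discussion

We have shown that $\sqrt T$ regret in average-reward MDPs requires neither a model nor a table of action values. The memory needed is $\tilde\Theta(S)$ bits, about the size of the policy being learned.

The powers of $S$ in Theorem 1 are far from the minimax $\sqrt S$, and we do not know whether some loss in $S$ is unavoidable with this little memory. The constants were chosen to simplify the proofs, and we make no claim about practical performance. The analysis applies to any sweep rule satisfying Assumption 6 below, so cheaper rules would directly improve the bound.

## Appendix A. Standard facts

Let $V^\star\in[0,1/\lambda]^S$ be the fixed point of the monotone contraction $(\mathcal TV)(s)=\max_a\{r(s,a)+\beta P_{s,a}V\}$. Write $e=V-V^\star$.

**Lemma 4.** *We have $|V^\star(s)-\rho^\star/\lambda|\le H_\star$ for all $s$. Any vector with nonnegative slacks is at least $V^\star$. If $V$ is feasible, then $1/T\le e\le U$ and*
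$$x(s,a)\ge\lambda e(s)-\beta\,(P_{s,a}e-e(s)).\tag{1}$$

*Proof.* Let $V=\rho^\star/\lambda+h^\star$. If $h^\star$ is shifted to have minimum zero, then $\mathcal TV\le V$, so $V^\star\le V$. If it is shifted to have maximum zero, both inequalities reverse. This proves the first claim.

Nonnegative slacks mean $V\ge\mathcal TV$, which gives $V\ge V^\star$. Finally, $x(s,a)$ equals the slack under $V^\star$ plus $e(s)-\beta P_{s,a}e$. The slack under $V^\star$ is nonnegative, which gives (1). It is zero for some $a$, and for that action $e(s)\ge x(s,a)\ge1/T$. ∎

Let $\mathbb E_t$ denote expectation given the history through $a_t$. The next lemma uses the second-order inequality of [CMS07].

**Lemma 5.** *Let $\xi_t\in[-\frac12,\frac12]$ be determined by the history through $s_{t+1}$. With probability at least $1-2T\exp(-l)$, every interval $I\subseteq\{1,\dots,T\}$ satisfies*
$$\Big|\sum_{t\in I}(\xi_t-\mathbb E_t\xi_t)\Big|\le\sum_{t\in I}\xi_t^2+l.$$

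*Proof.* For $|z|\le\frac12$ we have $\exp(z-z^2)\le1+z$. Hence $\mathbb E_t\exp(\pm(\xi_t-\mathbb E_t\xi_t)-\xi_t^2)\le1$. Apply Ville's inequality to the resulting supermartingale for each sign and each starting time. ∎

Let $\mathcal E$ be the event that the conclusion of Lemma 5 holds for all of the following sequences.

- (a) $\eta X_t\mathbf 1[(s_t,a_t)=(s,a)]$ for each $(s,a)$, with $l=L$.
- (b) $\theta\,\mathbf 1[(s_t,a_t,s_{t+1})=(s,a,u)]$ for each $(s,a,u)$, with $l=L$. These are needed only for the weighted rule.
- (c) For each $C\subseteq\mathcal S$, $1/m$ times the indicator that step $t$ is an entry into $C$, an exit from $C$, an early entry, or an early exit, with $l=S+L$.
- (d) $(\phi(s_t)+K)(\phi(s_{t+1})-\phi(s_t))/(16K^2)$, with $l=L$, for two choices of $\phi:\mathcal S\to[0,K]$. The first is $\phi=\max\{e,0\}$ for the current $V$, with $K=U$. The second is $\phi=\max V^\star-V^\star$, with $K=2H_\star$.

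A union bound gives $\mathbb P(\mathcal E^c)\le2T(SA+S^2A+4+2)\exp(-L)\le\delta$. The regret analysis below is deterministic on $\mathcal E$.

Two consequences will be used repeatedly. Suppose the plays of $(s,a)$ in an interval of one episode number $n$, and their estimates have sum $Y$ and sum of squares $Y_2$. By (a),
$$|Y-n\,x(s,a)|\le\eta Y_2+L/\eta.\tag{2}$$
Also, throughout every episode,
$$Q\le128U\Gamma+U^2\le256U\Gamma.\tag{3}$$

## Appendix B. AutoCut theory

### B.1 Regret for a general sweep rule

The argument has three steps.

*Step 1.* We bound the error $e$ and its fluctuations along one episode (Lemma 7).

*Step 2.* We show that the statistic $W$ measures the imbalance of flow across $C$ (Lemma 8).

*Step 3.* We combine these to show that every move increases a bounded drift function (Lemma 9). Stays are charged to the variance of $V^\star$, which gives Theorem 10.

A sweep rule is analyzed through weights $w(s,a)\ge0$ and a barrier $\Phi$, both functions of the slacks. The algorithm stores neither. For $E\subseteq\mathcal S$ define
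$$f_s(E)=\sum_a\frac{w(s,a)P_{s,a}(E)}{x(s,a)},\qquad \nu_s(E)=\sum_an(s,a)P_{s,a}(E),\qquad \zeta=\frac B{4U},$$
where $n(s,a)$ counts plays so far in the episode. Thus $Bf_s(E)$ is the intended flow from $s$ to $E$ in one sweep, and $\nu_s(E)$ is the expected flow from the plays actually made.

**Assumption 6.** We have $\zeta\ge m(S+L)$. For feasible $V$:

- (i) $P_{s,a}(E)/x(s,a)\le2f_s(E)+1/(2U)$ for all $s,a,E$.
- (ii) $\Phi$ is nondecreasing in each slack and varies by at most $2\kappa L$ on $[1/T,U]^{SA}$. Multiplying each slack by $1+\epsilon_{s,a}$, where $|\epsilon_{s,a}|\le1/(8q)$, changes $\Phi$ by at least $\sum_{s,a}w(s,a)(\epsilon_{s,a}-2q\epsilon_{s,a}^2)$.

Moreover, on $\mathcal E$, at every moment of an episode with feasible $V$:

- (iii) $(k_s-1)Bf_s(E)-\zeta/S\le\nu_s(E)\le(k_s+2)Bf_s(E)+\zeta/S$ for all $s,E$.
- (iv) The episode's sums $\sum_tX_t$ and $\sum_tx(s_t,a_t)$ are at most $\Gamma$.
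- (v) If $k_s\ge1$, then $x(s,a)\ge2/T$ for every $a$.

Lemmas 7–9 are stated under Assumption 6, on $\mathcal E$, for an episode with feasible $V$. Put $\Delta_t=e(s_{t+1})-e(s_t)$ and $\Delta_t^\star=V^\star(s_{t+1})-V^\star(s_t)$.

**Lemma 7.** *Over the episode, $\lambda\sum_te(s_t)\le5\Gamma$ and $\sum_t\Delta_t^2\le17U\Gamma$. Over the whole run,*
$$\sum_{t\le T}(\Delta^\star_t)^2\le32H_\star T+280H_\star^2L.$$

Suppose the episode ends in step 4. Lowering $V$ by $\gamma$ on $C$ multiplies $x(s,a)$ by $1-\gamma d_{s,a}$ for $s\in C$ and by $1+\gamma d_{s,a}$ for $s\notin C$, where
$$d_{s,a}=\frac{\lambda+\beta P_{s,a}(C^c)}{x(s,a)}\quad(s\in C),\qquad d_{s,a}=\frac{\beta P_{s,a}(C)}{x(s,a)}\quad(s\notin C).$$
The corresponding rates of loss and gain in the barrier, scaled by $B$, are
$$F=B\sum_{s\in C}\sum_aw(s,a)d_{s,a},\qquad J=B\sum_{s\notin C}\sum_aw(s,a)d_{s,a}.$$

**Lemma 8.** *We have $F\ge\zeta$. Also $d_{s,a}\le4F/B$ for $s\in C$, and $d_{s,a}\le2(F+J)/B$ for $s\notin C$. Finally,*
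$$W\ge39F,\qquad J-F\ge\frac W{2m}-2\ell.$$

The term $2\ell$ is the loss due to discounting. It is offset by progress toward $V^\star$, so we use the drift function
$$\Psi(V)=\Phi-40\kappa\sum_s\log e(s).$$

**Lemma 9.** *A move keeps $V$ feasible and increases $\Psi$ by at least $1/(8qm^2)$.*

**Theorem 10.** *Under Assumption 6, on $\mathcal E$, AutoCut makes at most $656\,qm^2S\kappa L$ moves, and*
$$\mathrm{Reg}_T\le2\Gamma\,(656\,qm^2S\kappa L+2)+5H_\star T/U.$$

It remains to check the two rules.

**Lemma 11.** *The uniform rule satisfies Assumption 6.*

**Lemma 12.** *The weighted rule satisfies Assumption 6.*

*Proof of Theorem 1.* For the uniform rule, $q=1$, $\kappa=SA$ and $\Gamma=O(S^4A^2LU)$. For the weighted rule, $q=O(L)$, $\kappa=S^2$ and $\Gamma=O(q^2S^{10}ALU)$. Substitute these into Theorem 10. ∎

### B.2 Proofs for a general sweep rule

*Proof of Lemma 7.* Take either sequence $\xi_t$ from (d), on an interval where $\phi$ does not change. Let $D_t=\phi(s_{t+1})-\phi(s_t)$. Then
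$$\xi_t=\frac{(\phi(s_{t+1})+K)^2-(\phi(s_t)+K)^2-D_t^2}{32K^2},\qquad \xi_t^2\le\frac{D_t^2}{64K^2}.$$
Telescoping and Lemma 5 give
$$\sum_t\mathbb E_t\xi_t+\frac1{64K^2}\sum_tD_t^2\le L+\frac3{32}.$$
Suppose $\mathbb E_tD_t\ge b_t^+-b_t^-$ with $b_t^\pm\ge0$. Then $\mathbb E_t\xi_t\ge(b^+_t-2b^-_t)/(16K)$, so
$$4\sum_tb_t^++\frac1K\sum_tD_t^2\le8\sum_tb_t^-+70KL.\tag{4}$$

For $\phi=e$, inequality (1) and $\beta\ge\frac12$ allow $b_t^+=\lambda e(s_t)$ and $b_t^-=2x(s_t,a_t)$. The bound on $\zeta$ implies $70UL\le\Gamma$. By (iv), the right side of (4) is then at most $17\Gamma$, which proves the first two claims.

For $\phi=\max V^\star-V^\star$, the Bellman equation gives $\beta\,\mathbb E_t\Delta_t^\star\le\lambda V^\star(s_t)\le1$. Taking $b^+_t=0$ and $b^-_t=2$ in (4) proves the last claim. ∎

*Proof of Lemma 8.* Let $\bar d=\max_{s\in C,a}d_{s,a}>0$. The vector $V-\mathbf 1_C/\bar d$ has nonnegative slacks, so it is nonnegative by Lemma 4. Hence $\bar d\ge1/U$.

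Applying (i) to $E=\mathcal S$ and $E=C^c$, with weights $\lambda$ and $\beta$, gives $\bar d\le2F/B+1/(2U)$. Therefore $F\ge\zeta$ and $\bar d\le4F/B$. For $s\notin C$, (i) gives $d_{s,a}\le2J/B+1/(2U)\le2(J+F)/B$.

Now define
$$F_{\rm out}=B\sum_{s\in C}f_s(C^c),\qquad F_{\rm in}=B\sum_{s\notin C}f_s(C),\qquad F_{\rm all}=B\sum_{s\in C}f_s(\mathcal S).$$
Then $F=\beta F_{\rm out}+\lambda F_{\rm all}$ and $J=\beta F_{\rm in}$.

Let $N_{\rm out}$ and $N_{\rm in}$ count the episode's exits from and entries into $C$. Let $\nu_{\rm out}=\sum_{s\in C}\nu_s(C^c)$ and $\nu_{\rm in}=\sum_{s\notin C}\nu_s(C)$. A superscript $\circ$ restricts a quantity to early steps. By (c) and $\zeta\ge m(S+L)$, each of the four counts satisfies
$$|N-\nu|\le N/m+\zeta.\tag{5}$$

States in $C$ have $k_s\ge j+128$, and the others have $k_s\le j$. Apply (iii) at the end of the episode, and also at the moment when $k_s$ reaches $m$, if it does. This gives
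$$\nu_{\rm out}\ge(j+127)F_{\rm out}-\zeta,\qquad (m-1)F_{\rm out}-\zeta\le\nu^\circ_{\rm out}\le(m+2)F_{\rm out}+\zeta,$$
$$\frac{m-1}{j+2}\,\nu_{\rm in}-2\zeta\le\nu^\circ_{\rm in}\le(m+2)F_{\rm in}+\zeta.$$
To see the lower bound on $\nu_{\rm in}^\circ$, consider $s\notin C$. If $k_s<m$, all its steps are early. Otherwise, combine $\nu_s^\circ(C)\ge(m-1)Bf_s(C)-\zeta/S$ with $\nu_s(C)\le(j+2)Bf_s(C)+\zeta/S$.

Entries and exits alternate, so $N_{\rm in}\ge N_{\rm out}-1$. Chain the lower bounds in the order $N^\circ_{\rm in},\nu^\circ_{\rm in},\nu_{\rm in},N_{\rm in},N_{\rm out},\nu_{\rm out}$. Each of the three uses of (5) loses a factor $1-1/m$ and an additive $\zeta$. Thus
$$N^\circ_{\rm in}\ge\Big(1-\frac1m\Big)^3(m-1)\,\frac{j+127}{j+2}\,F_{\rm out}-7\zeta\ge(m+56)F_{\rm out}-7\zeta.$$
Here we used $j+2\le2m$ and $(m-4)(1+\frac{125}{2m})\ge m+56$ for $m\ge128$. The remaining bounds and (5) give
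$$(m-2)F_{\rm out}-2\zeta\le N^\circ_{\rm out}\le(m+4)F_{\rm out}+3\zeta,\qquad N^\circ_{\rm in}\le(m+4)F_{\rm in}+3\zeta.$$
The observed sum $G=\sum_{s\in C}G_s$ equals $N^\circ_{\rm in}-N^\circ_{\rm out}$. Consequently,
$$50F_{\rm out}-10\zeta\le G\le(m+4)F_{\rm in}-(m-2)F_{\rm out}+5\zeta.\tag{6}$$

Since $n_s=\nu_s(\mathcal S)$, (iii) also gives $\ell\ge\lambda F_{\rm all}-\zeta/m$. With the left side of (6),
$$W=\beta G+50\ell\ge50F-11\zeta\ge39F.$$
With the right side of (6) and $\beta F_{\rm out}\ge F-\ell-\zeta/m$,
$$(m+4)J\ge W+(m-2)F-(m+48)\ell-6\zeta.$$
It follows that
$$(m+4)(J-F)\ge W-12F-(m+48)\ell\ge\tfrac23W-(m+48)\ell.$$
Dividing by $m+4$ finishes the proof. ∎

*Proof of Lemma 9.* By Lemma 8, $W>0$. Put $\omega=\gamma W/B$ and $\alpha=\gamma F/B$. Then
$$\frac1{2qm}<\omega\le\frac1{qm},\qquad \alpha\le\frac\omega{39}.$$
Slacks outside $C$ do not decrease. Slacks in $C$ are at least $2/T$ by (v), and they lose a fraction at most $4\alpha\le\omega/8$. So all slacks of $V-\gamma\mathbf 1_C$ are at least $1/T$. By Lemma 4 this vector is nonnegative. The truncation at zero is therefore inactive, and the new vector is feasible.

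Let $\gamma'$ be the largest number in $[0,\gamma]$ for which $\alpha':=\gamma'J/B\le\alpha+\omega/(2m)$. By Lemma 8,
$$\alpha+\frac\omega{2m}-\frac{2\gamma\ell}B\le\alpha'\le\frac\omega{32}.$$
Since $\Phi$ is monotone, we may bound its change from below by using $\epsilon_{s,a}=-\gamma d_{s,a}$ in $C$ and $\epsilon_{s,a}=\gamma'd_{s,a}$ outside $C$. These satisfy
$$|\epsilon_{s,a}|\le\max\{4\alpha,\,2(\alpha+\alpha')\}\le\omega/8.$$
By (ii), the change in $\Phi$ is at least
$$\alpha'-\alpha-2q\,\frac\omega8\,(\alpha+\alpha')\ge\frac\omega{2m}-\frac{q\omega^2}{64}-\frac{2\gamma\ell}B\ge\frac1{8qm^2}-\frac{2\gamma\ell}B.$$

Let $\underline e=\min_{s\in C}e(s)$. Lemma 7 gives
$$m\ell\,\underline e\le\lambda\sum_te(s_t)\le5\Gamma=20m\kappa B,$$
so $2\gamma\ell/B\le40\kappa\gamma/\underline e$. The move decreases $\sum_s\log e(s)$ by at least $\gamma/\underline e$, which cancels this term in $\Psi$. ∎

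*Proof of Theorem 10.* By Lemma 9 and induction, $V$ is always feasible. By (ii) and Lemma 4, $\Psi$ varies by at most
$$2\kappa L+40\kappa S\log(UT)\le82\kappa SL.$$
Lemma 9 then gives the stated bound on the number $N_{\rm move}$ of moves.

We may assume $H_\star\le U$, since otherwise the regret bound exceeds $T$. We have the identity
$$X_t=\lambda V(s_t)-r_t-\beta\,(V(s_{t+1})-V(s_t)).\tag{7}$$
Since $|\lambda V(s_t)-r_t|\le2$, it implies $X_t^2\le12+3\Delta_t^2+3(\Delta_t^\star)^2$.

An episode ending in a stay has $\sum_tX_t^2\ge128U\Gamma$. By Lemma 7, it therefore has $\sum_t(12+3(\Delta^\star_t)^2)\ge77U\Gamma$. Summing over such episodes and using Lemma 7 again,
$$77U\Gamma N_{\rm stay}\le108H_\star T+840U^2L.$$
Hence $2\Gamma N_{\rm stay}\le3H_\star T/U+\Gamma$.

Lemma 4 gives $\rho^\star\le\lambda V(s_t)+2H_\star/U$. By (7) and (iv), the sum of $\lambda V(s_t)-r_t$ over an episode is at most $\Gamma+U\le2\Gamma$. Allowing for one unfinished episode,
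$$\mathrm{Reg}_T\le2\Gamma\,(N_{\rm move}+N_{\rm stay}+1)+2H_\star T/U.$$
Substituting the two counts proves the result. ∎

### B.3 Proofs for the two rules

*Proof of Lemma 11.* Take $w\equiv1$ and $\Phi=\sum_{s,a}\log x(s,a)$. The bound on $\zeta$ and condition (i) are immediate. Condition (ii) follows from $\log(1+\epsilon)\ge\epsilon-2\epsilon^2$ and $\log(UT)\le2L$.

By (3), the right side of (2) is at most $B/4+B/4=B/2$. A completed hold has $B\le Y\le B+U$, and an unfinished one has $Y<B$. Each action at $s$ has completed at least $k_s$ holds and begun at most $\min\{k_s+1,M\}$.

Apply (2) from the start of the episode to the action's last completed hold, and again up to the present. Since $MU\le B/2$,
$$(k_s-\tfrac12)B\le n(s,a)x(s,a)\le(k_s+2)B.$$
Multiplying by $P_{s,a}(E)/x(s,a)$ and summing over $a$ gives (iii). Both sums in (iv) are at most $SA(M+2)B\le\Gamma$. Condition (v) follows from $n(s,a)\le T$. ∎

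*Proof of Lemma 12.* The bound on $\zeta$ is immediate. Define
$$y_u(s,a)=\frac{P_{s,a}(u)}{x(s,a)},\qquad Z_{s,u}=y_0^q+\sum_ay_u(s,a)^q,\qquad w_u(s,a)=\frac{y_u(s,a)^q}{Z_{s,u}}.$$
Take $w=\sum_uw_u$ and $\Phi=-\frac1q\sum_{s,u}\log Z_{s,u}$.

*Condition (i).* The power mean inequality and $2^q\ge A+1$ give
$$f_s(\{u\})+y_0\ge\frac{y_0^{q+1}+\sum_ay_u(s,a)^{q+1}}{Z_{s,u}}\ge\Big(\frac{Z_{s,u}}{A+1}\Big)^{1/q}\ge\frac12\max_ay_u(s,a).$$
Summing over $u\in E$ gives the stronger bound
$$\frac{P_{s,a}(E)}{x(s,a)}\le2f_s(E)+\frac1{2SU}.\tag{8}$$

*Condition (ii).* Monotonicity is clear. The range follows from $y_0\le Z_{s,u}^{1/q}\le2T$. For $|\epsilon|\le1/(8q)$, Taylor's theorem gives $(1+\epsilon)^{-q}\le1-q\epsilon+2q^2\epsilon^2$. Using $\log(1+z)\le z$, the change in $\Phi$ is
$$-\frac1q\sum_{s,u}\log\Big(1+\sum_aw_u(s,a)\big[(1+\epsilon_{s,a})^{-q}-1\big]\Big)\ge\sum_{s,a}w(s,a)(\epsilon_{s,a}-2q\epsilon_{s,a}^2).$$

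*Probes and condition (v).* Consider a completed probe of $(s,a)$ with $n$ plays, of which $N$ reach the target $u$. Write $x=x(s,a)$ and $y=y_u(s,a)$. By (2) and the stopping rule,
$$|Y-nx|\le\theta Y,\qquad Y\ge\frac L{\eta\theta}.$$
In particular $nx\ge2$, which proves (v).

By (b), $|N-nP_{s,a}(u)|\le\theta N+L/\theta$. Hence $|N/Y-y|\le\theta y+\theta N/Y+\eta$. After rearranging and rounding,
$$|\hat y-y|\le3\theta y+3\eta\le3\theta y+\theta y_0.$$
If $y\ge y_0/4$, the relative error is at most $7\theta$. Otherwise both $y$ and $\hat y$ are at most $y_0/2$. In either case,
$$|\hat y^{\,q}-y^q|\le14q\theta\,y^q+2^{-q}y_0^q.$$
Put $\tau=14q\theta+A2^{-q}\le1/(16M)$. Summing over the first round of probes gives $|\hat Z-Z_{s,u}|\le\tau Z_{s,u}$. The budget of each main hold therefore satisfies
$$\Big|\frac{\hat y^{\,q}}{\hat Z}-w_u(s,a)\Big|\le4\tau\,w_u(s,a)+2^{1-q}\le\frac{w_u(s,a)}{4M}+\frac1{16MSA}.\tag{9}$$

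*Conditions (iii) and (iv).* Fix $s$. In one episode it has at most $3MSA$ holds, of which at most $MSA$ are main holds. For hold $i$, let $\sigma_i=\eta Y_2+L/\eta\ge U$. By (3) and the choice of constants,
$$\frac3\theta\sum_i\sigma_i\le\frac3\theta\Big(256\eta U\Gamma+\frac{3MSAL}\eta\Big)\le\frac B8+\frac B8.$$

For a probe, finished or not, the stopping rule gives $Y\le\sigma_i/\theta+U$. By (2), both $Y$ and $nx$ are then at most $3\sigma_i/\theta$. For a completed main hold, both lie within $2\sigma_i$ of its budget. For an unfinished main hold, the same upper bounds apply.

Sum these estimates over the holds of action $a$ and use (9). This gives numbers $\varepsilon_a\ge0$ with $\sum_a\varepsilon_a\le B/4+B/16\le3B/8$ and
$$(k_s-\tfrac14)Bw(s,a)-\varepsilon_a\le n(s,a)x(s,a)\le(k_s+\tfrac54)Bw(s,a)+\varepsilon_a.\tag{10}$$
The upper bound also holds for the sum of the $X_t$ over plays of $(s,a)$. Since $\sum_aw(s,a)\le S$, summing over all pairs gives (iv).

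Finally, multiply (10) by $P_{s,a}(E)/x(s,a)$ and sum over $a$. By (8), the terms $\varepsilon_a$ contribute at most $\frac34Bf_s(E)+\zeta/S$. This gives (iii). ∎

## Appendix C. Memory proofs

*Proof of Proposition 2.* We have $W\le2T$ and $B\ge4qm$, so every step $\gamma$ is a power of two greater than $1/T$. The entries of $V$ are therefore multiples of $2^{-\lceil\log_2T\rceil}$ in $[0,U]$. Since $\lambda$ is a power of two, every $X_t$, every running sum and every counter has an exact representation in $O(L)$ bits. Each state stores a constant number of these, and step 4 needs a constant number of further words.

The weighted rule also stores $\hat Z$ and one value $\hat y^{\,q}$ per state. Both $\hat y$ and $y_0$ are multiples of $\eta$ and are at most $T$. So $\hat Z/\eta^q$ and $\hat y^{\,q}/\eta^q$ are integers with $O(qL)$ bits, where $q=O(\log(SA))$. ∎

*Proof of Proposition 3.* Let all transitions be uniform on $\mathcal S$. Draw independent uniform actions $a^\star(s)$, and let $r_t=\mathbf 1[a_t=a^\star(s_t)]$. Then $\rho^\star=1$ and $h^\star=0$.

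Condition on the learner's seed, and let $\mathsf M_t$ be its memory just before it sees $s_t$. Let $p_s$ be the probability that the action it would play in state $s$ equals $a^\star(s)$. Apply the Donsker–Varadhan inequality to $\log A$ times the indicator of this event. This gives
$$p_s\log A\le I(a^\star(s);\mathsf M_t)+\log(2-1/A).$$
Since the $a^\star(s)$ are independent, $\sum_sI(a^\star(s);\mathsf M_t)\le b\log2$.

The state $s_t$ is uniform and independent of $(\mathsf M_t,a^\star)$, taking $s_1$ uniform as well. Therefore
$$\mathbb E[r_t]=\frac1S\sum_sp_s\le\frac b{S\log_2A}+\frac{\log(2-1/A)}{\log A}\le\frac15+\frac35.$$
The expected regret, averaged over $a^\star$, is thus at least $T/5$. Some fixed choice of $a^\star$ attains this bound. ∎
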